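\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Threshold Optimality for Service Migration
under 1-D Random Walk Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service running on a mobile micro-cloud can either follow its user,
at a migration cost, or serve the user remotely, at a transmission
cost. Wang et al.\ modeled this choice as a discounted Markov decision
process (MDP) with constant costs, one-dimensional asymmetric random
walk mobility, and compulsory migration at two limiting offsets. Their
main theorem is that a policy with two thresholds is optimal. We prove
this theorem, for all values of its parameters, by writing Bellman's
equation at two states and subtracting. The proof uses no auxiliary
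lemma, no analysis of user trajectories, and no relaxation of the
limits. It applies unchanged when the service may also be moved to
locations other than that of the user.
\end{abstract}

\begin{IEEEkeywords}
Markov decision process (MDP), maximum principle, mobile micro-cloud,
service migration, threshold policy
\end{IEEEkeywords}

\section{Introduction}

Mobile micro-clouds reduce latency by hosting services next to
basestations. Once a user leaves the area in which its service runs,
its data must cross the backhaul network. The operator can keep paying
for this traffic, or pay once to move the service. A convenient rule
for this decision is a \emph{threshold policy}, which leaves the
service in place exactly when the offset between user and service lies
in a fixed interval around zero.

An MDP for this problem under one-dimensional (1-D) mobility was
formulated in \cite{ksentini}. Wang, Urgaonkar, He, Zafer, Chan, and
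Leung \cite[Proposition~1]{wang} gave the theorem that a threshold
policy is optimal for constant costs and a 1-D asymmetric random walk.
Their argument, the only one for this theorem that we know of, has
three parts. A comparison of two policies along every user trajectory
first reduces the problem to two actions. The limits on the offset are
then relaxed, and the cost of each path up to its first migration is
compared with a never-migrate bound. Finally, the limits are restored.
Distance-dependent costs and 2-D mobility were later studied in
\cite{wang2}. For related replacement, estimation, and restart
problems, thresholds are usually derived from monotonicity of the
optimal cost, under assumptions of deterioration or symmetry
\cite{derman,chakravorty,avrachenkov}. In the present model, the
optimal cost need not increase with the distance
(Section~\ref{sec:examples}).

In this paper, we replace all three parts with a comparison of two
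states: the first migration state on one side of zero, and the
cheapest state beyond it. The comparison is indifferent to where the
service is sent, so no reduction of the actions is needed. It also
keeps the limits in place. This avoids a gap in the last part of the
earlier argument, because restoring the limits preserves the threshold
form of a policy but can destroy its optimality
(Section~\ref{sec:examples}).

Evaluating an equation at an extremal point is the classical technique
of the discrete maximum principle. Excluding extra components of a
continuation region is likewise familiar in optimal stopping
\cite[Ch.~10]{oksendal}. From \cite{wang} we retain the observation
that the total cost of migrating does not depend on the state. Our
inequality (\ref{eq:r}) is a one-step form of \cite[Eq.~(7)]{wang},
and is the usual necessary condition for stopping (compare
\cite[Lemma~1]{miclo}). Our contribution is the short proof that these
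ingredients give.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:threshold} contains the proof and two consequences.
Section~\ref{sec:examples} works out two examples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

Fix integers $M<0<N$, probabilities $p,q\geq0$ with $p+q\leq1$, a
transmission cost $\beta\geq0$, and a discount factor $0<\gamma<1$.
The state $s\in\{M,\ldots,N\}$ is the location of the user minus that
of the service at the start of a timeslot. We call $s$
\emph{interior} if $M<s<N$. All intervals below consist of integers.
Let $b(0)=0$, and $b(s)=\beta$ for $s\neq0$.

In each slot, the controller takes one of the following actions.
\begin{itemize}
\item \emph{Stay}: keep the offset $s$, at cost $b(s)$. This is
allowed only at interior states.
\item \emph{Migrate}: change the offset to some $d\in D$, at cost
$1+b(d)$. Here $D$ is a fixed set of interior states containing $0$.
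\end{itemize}
The user then moves, changing the offset by $+1$, $-1$, or $0$ with
probability $p$, $q$, or $1-p-q$, respectively. The cost of slot
$t=0,1,\ldots$ is weighted by $\gamma^t$, and $V(s)$ denotes the
minimum expected total cost from state $s$. A policy is optimal if it
achieves $V(s)$ for every $s$.

The choice $D=\{0\}$ gives the MDP of \cite[Proposition~1]{wang}.%
\footnote{In \cite{wang}, migrating from offset $0$ to offset $0$ is
free and is the same action as staying. Here it costs $1$ and is never
chosen. This does not affect $V$.}
Taking $D$ to be all interior states allows every destination strictly
within the limits.

For interior $s$, write
\begin{equation}
\bar V(s)=qV(s-1)+(1-p-q)V(s)+pV(s+1).
\end{equation}
The cost of migrating to the best destination and acting optimally
afterwards is the same from every state, namely
\begin{equation}
K=1+\min_{d\in D}\{b(d)+\gamma\bar V(d)\}\geq1.\label{eq:K}
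\end{equation}
We use one standard fact \cite[Sec.~6.2]{puterman}: in a finite
discounted MDP, $V$ is the unique solution of Bellman's equation, and
any policy that attains the minimum in that equation at every state is
optimal. Here the equation reads
\begin{equation}
V(s)=\begin{cases}
\min\{K,\;b(s)+\gamma\bar V(s)\}, & M<s<N,\\
K, & s\in\{M,N\}.
\end{cases}\label{eq:bellman}
\end{equation}
Thus $V\leq K$ everywhere. Migrating is optimal where $V(s)=K$, and
staying is optimal where $V(s)<K$. State $0$ is of the second kind,
because $V(0)\leq\gamma K<K$.

\section{Optimal Threshold Policy}\label{sec:threshold}

\subsection{Existence of the Thresholds}

\begin{proposition}\label{prop:main}
For every choice of $M,N,p,q,\beta,\gamma$, and $D$ as in
Section~\ref{sec:model}, there are integers $M<k_1\leq0\leq k_2<N$
such that it is optimal to stay when $k_1\leq s\leq k_2$ and to
migrate at all other states.
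\end{proposition}

\begin{proof}
Let $r$ be the smallest positive state with $V(r)=K$, which exists
because $V(N)=K$. Put $k_2=r-1$. Staying is optimal on $[0,k_2]$, and
we must show that $V=K$ on $[r,N]$.

Let $m$ minimize $V$ on $[r,N]$, and suppose that $V(m)<K$. Then
$0<r<m<N$. Both neighbors of $m$ lie in $[r,N]$, so
$\bar V(m)\geq V(m)$. Equation (\ref{eq:bellman}) at $r$ and at $m$
gives
\begin{align}
K&\leq\beta+\gamma\bar V(r)\leq\beta+\gamma K,\label{eq:r}\\
V(m)&=\beta+\gamma\bar V(m)\geq\beta+\gamma V(m).\label{eq:m}
\end{align}
Subtracting yields $0<K-V(m)\leq\gamma\,(K-V(m))$, which contradicts
$\gamma<1$. The mirror-image argument on the negative states
gives~$k_1$.
\end{proof}

With $D=\{0\}$, this is the full statement of
\cite[Proposition~1]{wang}. Nothing in the rest of the paper is needed
for it.

The proof also covers any transmission cost with $b(0)=0$ that is
nondecreasing in $|s|$ on each side of zero, since the subtraction
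then only adds the term $b(r)-b(m)\leq0$ to the right-hand side. The
probabilities $p$ and $q$ may depend on the offset as well, since
$\bar V(m)$ remains an average of $V$ over $m-1$, $m$, and $m+1$.
Below, we keep to the model of Section~\ref{sec:model}.

\subsection{Choosing the Destination}

In \cite[Lemma~1]{wang}, destinations other than the user's location
are excluded at the outset, before the limits $M$ and $N$ are
introduced. With the limits in place, the same two inequalities give
the following counterpart.

\begin{corollary}\label{cor:destination}
If migrating is optimal at some interior state, then $d=0$ is the only
minimizer in (\ref{eq:K}). Hence every optimal migration is to the
user's location.
\end{corollary}

\begin{proof}
Let $r$ be such a state. Then $r\neq0$, so (\ref{eq:r}) holds. Let $m$
be any minimizer of $V$ on $[M,N]$. Since $V(m)\leq V(0)<K$, the state
$m$ is interior. If $m\neq0$, then (\ref{eq:m}) holds, and we reach
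the same contradiction as before. So $0$ is the only minimizer of $V$,
and every nonzero $d\in D$ satisfies
\[
b(d)+\gamma\bar V(d)\geq V(d)>V(0)=\gamma\bar V(0).\qedhere
\]
\end{proof}

\subsection{Finding the Thresholds}

The threshold structure is used in \cite{wang} to solve the MDP in
time polynomial in $|M|$ and $N$ and independent of $\gamma$. This
conclusion follows from Proposition~\ref{prop:main} by enumeration.

\begin{corollary}
For $D=\{0\}$, optimal thresholds can be found with
$O(|M|N(|M|+N))$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Fix one of the $|M|N$ pairs $(k_1,k_2)$, and let $J(s)$ be the cost of
its policy from state $s$. Outside $[k_1,k_2]$, $J$ equals the
constant $\kappa=1+J(0)$. Inside, $J=b+\gamma\bar J$, with $\bar J$
defined like $\bar V$. With $\kappa$ treated as a parameter, the
latter system is tridiagonal and strictly diagonally dominant.
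Elimination therefore gives $J(s)=x(s)+\kappa y(s)$ in $O(|M|+N)$
operations. Here $y(0)=\mathrm{E}[\gamma^\tau]\leq\gamma$, where
$\tau\geq1$ is the time at which the walk from $0$ leaves $[k_1,k_2]$
and $\gamma^\infty=0$. Thus $\kappa=(1+x(0))/(1-y(0))$, which
determines $J$.

Every pair has $J\geq V$, and some pair has $J=V$ by
Proposition~\ref{prop:main}. Any pair minimizing $\sum_sJ(s)$ is
therefore optimal.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Two exact examples, both with $\gamma=1/2$, show why the proof avoids
monotonicity, reduction of the actions, and relaxation.

First, take $p=1$, $q=0$, $\beta=1/4$, $M=-3$, and $N=1$. For
$D=\{0\}$, substitution in (\ref{eq:K}) and (\ref{eq:bellman})
confirms that $K=2$ and
\[
\bigl(V(-3),\ldots,V(1)\bigr)
=\left(2,\tfrac58,\tfrac34,1,2\right).
\]
So $V$ is not monotone on the negative states. If the destination
$d=-1$ is also allowed, then using it at every visit to state $1$
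costs $(1+\beta)/(1-\gamma^2)=5/3<2$ from that state. Placing the
service ahead of the user is then strictly better than placing it at
the user, so the hypothesis of Corollary~\ref{cor:destination} cannot
be dropped.

Second, take $p=1/4$, $q=3/4$, $\beta=11/10$, and $D=\{0\}$. For any
$M\leq-2$ and $N\geq2$, and also with no limits at all, Bellman's
equation has the bounded solution
\[
V(0)=\tfrac{169}{180},\quad V(1)=\tfrac{305}{180},\quad
V(s)=K=\tfrac{349}{180}\ \text{otherwise}.
\]
Indeed, staying costs exactly $V(s)$ at $s=0,1$. Where allowed, it
costs $350/180$ at $s=-1$, $356/180$ at $s=2$, and $372.5/180$
elsewhere. The optimal thresholds are thus $(0,1)$.

Now impose $M=-2$ and $N=1$. Forcing the above policy to migrate at
these limits gives the thresholds $(0,0)$, whose cost is $1$ from
state $0$ and $2$ from every other state. This policy is not optimal,
because staying for one slot at $s=-1$ before following it costs
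\[
\tfrac{11}{10}+\tfrac12\left(\tfrac34\cdot2+\tfrac14\cdot1\right)
=\tfrac{79}{40}<2.
\]
A limit on one side can therefore shift the optimal threshold on the
other side. The statement of \cite[Proposition~1]{wang} is unaffected,
as Proposition~\ref{prop:main} shows.

\section{Conclusion and Future Work}\label{sec:conclusion}

For constant costs and 1-D random walk mobility, the optimality of a
threshold policy follows from Bellman's equation at two states. The
argument uses the fact that the total cost of migrating is the same
from every state. This fails when the migration cost depends on the
distance moved, as in \cite{wang2}, and it would be of interest to
find the costs of that kind for which a similar comparison works.

\end{document}
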